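\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\hd}{\widehat{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\fs}{\operatorname{fs}}
\newcommand{\fj}{\operatorname{fj}}
\newcommand{\Split}{\operatorname{Split}}

\begin{document}

\title{Community detection in degree-corrected stochastic block models with arbitrary weights and arbitrary connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
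\maketitle

\begin{abstract}
\noindent We determine when all but a vanishing fraction of the vertices can be classified in a degree-corrected stochastic block model whose communities have linear size. The vertex weights and the connectivity matrix may depend on $n$ in any way. Let $I_u$ be half the expected degree of $u$ times the squared Hellinger distance from the neighbour distribution of its community to the nearest other one, and let $R=n^{-1}\sum_u e^{-I_u}$. We give a polynomial-time algorithm whose only input is the graph. Whenever $R\to0$, it finds the number of communities and misclassifies a fraction at most $R^{1-o(1)}$ of the vertices, with high probability. Conversely, if $R\not\to0$ and the edge probabilities stay away from one, no estimator is consistent on a neighbourhood of the model. Nothing is assumed about the smallest or largest degree, the total weights of the communities, or the entries and eigenvalues of the connectivity matrix.
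\end{abstract}

\section{Introduction}
Community detection asks for a division of a network into groups of vertices that connect in the same way. Its standard model is the stochastic block model (SBM) \cite{HLL}. The SBM gives all members of a group the same expected degree, which is far from true in most data. The degree-corrected block model (DC-SBM) \cite{KN} therefore adds a free weight for every vertex. Guarantees for algorithms, however, have come with restrictions on these weights and on the connectivity matrix $B$.

Gulikers, Lelarge and Massouli\'e \cite[Theorem 3.1]{GLM} gave a spectral algorithm that classifies all but $o(n)$ vertices without being told $B$ or the number of communities. They allow $B$ to be singular, provided that no two of its rows are proportional. Their communities have linear size, and they make four further assumptions:
\begin{enumerate}
\item[(i)] $B$ does not depend on $n$;
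\item[(ii)] each community carries a fixed positive share of the total weight;
\item[(iii)] the smallest expected degree is at least a large multiple of $\log n$;
\item[(iv)] its square is at least of order $\log n$ times the average degree.
\end{enumerate}
They name sparser graphs and non-constant $B$ as directions for further work. Each of these assumptions has since been weakened, but all the results we know of retain some condition on the weights, or on the entries or spectrum of $B$. See Section \ref{s:disc}.

In this paper we remove (i)--(iv) together. One condition replaces them: a typical vertex should have enough edges to tell the neighbour distribution of its own community from those of the others, if these distributions were known. We show that this suffices in polynomial time when nothing is known. We also show that it is necessary in the local minimax sense, whatever the running time. In the setting of \cite{GLM} it says only that all but $o(n)$ of the expected degrees tend to infinity.

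The difficulty is that the edges which distinguish two communities may be a vanishing fraction of their edges. The relevant eigenvalues can then lie far below the norm of the noise. We therefore split the vertex set recursively, and within each part we measure fluctuations against the average neighbour distribution of that part. Splits are made at random thresholds, so that their errors can be charged to their progress. This controls the total error although there may be of order $n$ splits, all computed from the same graph.

Section \ref{s:model} defines the model. Section \ref{s:main} gives the algorithm and the results, and Section \ref{s:disc} compares them with earlier work. Section \ref{s:outline} states the lemmas and derives the main theorem from them. Section \ref{s:prelim} collects general tools, Section \ref{s:proofs} contains the remaining proofs, and Section \ref{s:future} lists open questions.

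\section{Model and notations}\label{s:model}
Each vertex $u\in V=\{1,\dots,n\}$ has a label $\sigma_u\in\{1,\dots,K\}$, where $K\ge2$, and a weight $\theta_u>0$. Let $B$ be a symmetric non-negative $K\times K$ matrix with no zero row. Put
\[ p_{uv}=\theta_u\theta_vB_{\sigma_u\sigma_v},\qquad P=(p_{uv})_{u,v\in V},\qquad \overline p=\max_{u,v\in V}p_{uv}, \]
and assume $\overline p\le1$. The graph $G$ has no loops and contains each pair $\{u,v\}$ independently with probability $p_{uv}$. Its adjacency matrix is $A$, and $\hd_u$ is the degree of $u$. The parametrization of \cite{GLM}, by weights $D_u$ with average $\overline D$, corresponds to $\theta_u=D_u/(n\overline D)^{1/2}$.

All of $K,\sigma,\theta,B$ may depend on $n$. Our only structural assumption is that the communities $C_k=\{u:\sigma_u=k\}$ satisfy
\begin{equation}\label{eq:size}
|C_k|\ge\alpha n\qquad\text{for all }k,
\end{equation}
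for an unknown constant $\alpha>0$. In particular $K\le1/\alpha$.

For a probability vector $\mu$ and a function $f$ on $V$, write $\mu(f)=\sum_v\mu(v)f(v)$. The Hellinger distance $h$ is defined by
\[ h^2(\mu,\nu)=\sum_v\big(\sqrt{\mu(v)}-\sqrt{\nu(v)}\big)^2\in[0,2]. \]
Let $\Theta_k=\sum_{u\in C_k}\theta_u$ and $b_i=\sum_kB_{ik}\Theta_k$. Then
\[ p_{uv}=d_u\,\mu_{\sigma_u}(v),\qquad\text{where}\quad d_u=\theta_ub_{\sigma_u},\quad \mu_i(v)=\theta_vB_{i\sigma_v}/b_i . \]
Here $d_u=\E\hd_u+p_{uu}$ is the expected degree, up to the missing loop. We call the probability vector $\mu_i$ the \emph{profile} of community $i$. Set
\begin{equation}\label{eq:hij}
h_{ij}^2=h^2(\mu_i,\mu_j)=\sum_k\Theta_k\Big(\sqrt{B_{ik}/b_i}-\sqrt{B_{jk}/b_j}\Big)^2,\qquad h_i=\min_{j\ne i}h_{ij},
\end{equation}
and
\begin{equation}\label{eq:R}
I_u=\tfrac12\,d_u\,h_{\sigma_u}^2,\qquad R=\frac1n\sum_{u\in V}e^{-I_u}.
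\end{equation}
Our condition is $R\to0$. Equivalently, for each fixed $M$, only $o(n)$ vertices have $I_u\le M$.

The error of a partition $\Pi$ of $V$ is $\err(\Pi)=\frac1n\min\sum_k|C_k\setminus S_k|$. The minimum is over disjoint sets $S_1,\dots,S_K$, each of which is a cell of $\Pi$ or is empty. We also use three proportions of the $n^2$ ordered pairs of vertices:
\begin{itemize}
\item $\sep(\Pi)$, the pairs in different cells;
\item $\fs(\Pi)$, the pairs in different cells but the same community (falsely separated);
\item $\fj(\Pi)$, the pairs in the same cell but different communities (falsely joined).
\end{itemize}
Only the first is observable. If $s^*$ is the proportion of pairs in different communities, then
\begin{equation}\label{eq:sep}
\sep(\Pi)=s^*+\fs(\Pi)-\fj(\Pi).
\end{equation}

\section{Main results}\label{s:main}
For a non-isolated vertex $u$, let $x_u(v)=A_{uv}/\hd_u$ be the uniform distribution on its neighbours. For a non-empty set $U$ of non-isolated vertices, define
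\[ m_U=\min_{u\in U}\hd_u,\qquad \nu_U=\frac1{|U|}\sum_{u\in U}x_u,\qquad \Lambda_U(f)=\frac1n\sum_{u\in U}|x_u(f)-\nu_U(f)|. \]
Degrees and neighbours are always taken in the whole graph, not in the subgraph induced by $U$.

Lemma \ref{l:search} below gives an absolute constant $\rho\in(0,1]$ and a deterministic polynomial-time routine with the following property. Given $U$ and $\eps\in(0,1]$, it returns $f_U\in[-1,1]^V$ such that
\begin{equation}\label{eq:search}
\Lambda_U(f_U)-\eps^4\nu_U(f_U^2)\ \ge\ \rho\Lambda_U(g)-\eps^4\nu_U(g^2)-\frac1n\qquad\text{for all }g\in[-1,1]^V.
\end{equation}
Let $\eps_*$ be the largest power of two not exceeding $\min\{2^{-10},\rho/10\}$. From now on $0<\eps\le\eps_*$.

Suppose $|S|>\eps n$. List the vertices of $S$ by increasing degree, breaking ties by index, and let $S^q$ be $S$ without its first $q$ vertices. An integer $0\le q\le\eps^2n$ is a \emph{witness} for $S$ if $U=S^q$ has no isolated vertex and
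\begin{equation}\label{eq:witness}
\Lambda_U(f_U)>\eps^4\nu_U(f_U^2)+\frac{\eps^{-11}}{m_U}.
\end{equation}
The \emph{core} of $S$ is the set $S^q$ with $q=\lfloor\eps^2n\rfloor$.

\begin{algo}[$\Split(\eps)$]\label{a:split}
Start with the partition $\{V\}$. While some cell $S$ with $|S|>\eps n$ has a witness, do the following.
\begin{enumerate}
\item Take its smallest witness $q$. Put $U=S^q$ and $y_u=x_u(f_U)$ for $u\in U$.
\item Draw $t$ uniformly between $\min_Uy_u$ and $\max_Uy_u$. Let $T$ be the smaller of the sets $\{u\in U:y_u\le t\}$ and $\{u\in U:y_u>t\}$.
\item Replace $S$ by the two cells $T$ and $S\setminus T$.
\end{enumerate}
Return the final partition.
\end{algo}

The full algorithm chooses $\eps$ from the data and then classifies each vertex afresh. For probability vectors $\nu,\nu'$ and $\gamma\in(0,1]$, put
\[ \psi_{\nu,\nu',\gamma}(v)=\log\frac{\sqrt{\nu(v)}+\gamma\sqrt{\nu'(v)}}{\sqrt{\nu'(v)}+\gamma\sqrt{\nu(v)}}, \]
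with value $0$ where $\nu(v)=\nu'(v)=0$.

\begin{algo}\label{a:main}
The input is $G$.
\begin{enumerate}
\item For each $\eps=\eps_*2^{-j}$ with $0\le j\le\log_2n$, run $\Split(\eps)$ independently $n$ times. Let $\overline s(\eps)$ be the average of $\sep$ over these runs. Choose $\widehat\eps$ to maximize $\overline s(\eps)-13\eps$.
\item Run $\Split(\widehat\eps)$ once more. Let $\widehat C_1,\dots,\widehat C_{\widehat K}$ be the cells with more than $\widehat\eps^{\,1/2}n$ vertices. If $\widehat K\le1$, return $\{V\}$. Otherwise let $\widehat\alpha=\min_k|\widehat C_k|/n$, and let $\eps_0$ be the largest power of two not exceeding $\eps_*\widehat\alpha^2$.
\item For each vertex $u$:
\begin{enumerate}
\item Run $\Split(\eps_0)$ independently $n$ times on the graph $G-u$, and keep a partition with the smallest value of $\sep$.
\item For each $k$, take the cell that has the largest intersection with $\widehat C_k$. With $U$ the core of that cell, put $m_k=m_U$ and $\nu_k=\nu_U$, computed in $G-u$.
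\item For $k\ne l$, put
\[ \gamma_{kl}=\big(1+\min(m_k,m_l)\,h^2(\nu_k,\nu_l)\big)^{-1/2},\qquad L_{kl}=\sum_{v\ne u}A_{uv}\,\psi_{\nu_k,\nu_l,\gamma_{kl}}(v). \]
Set $\widehat\sigma_u=k$ if $L_{kl}>0$ for all $l\ne k$. If there is no such $k$, or if some quantity is undefined, set $\widehat\sigma_u=1$.
\end{enumerate}
\end{enumerate}
Return $\widehat K$ and the partition $\widehat\Pi$ defined by $\widehat\sigma$.
\end{algo}

Since $L_{kl}=-L_{lk}$, at most one $k$ qualifies in Step 3(c).

\begin{theorem}\label{t:main}
Consider any sequence of DC-SBMs that satisfies \eqref{eq:size} and $R\to0$. With probability tending to one, Algorithm \ref{a:main} returns $\widehat K=K$ and
\[ \err(\widehat\Pi)\le R^{\,1-o(1)}. \]
In particular, it classifies all but a vanishing fraction of the vertices correctly. If $R\le n^{-1-c}$ for a constant $c>0$, it classifies all of them correctly.
\end{theorem}

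A converse must involve more than one model, since a constant estimator is correct on any single one. Given a model, let $\mathcal N_\eta$ be the set of models with the same $K$ and $B$ such that:
\begin{itemize}
\item labels and weights are changed on at most $\eta n$ vertices;
\item every $\Theta_k$ and every $d_u$ is multiplied by a factor in $[1-\eta,1+\eta]$;
\item $\overline p$ does not increase.
\end{itemize}

\begin{theorem}\label{t:lower}
Consider a DC-SBM with \eqref{eq:size} and $\overline p<1$. Let $0<\eta\le1/2$ and $n\ge4/(\eta\alpha)$. Every estimator $\widetilde\Pi$, even one that depends on the parameters of this model, satisfies
\[ \sup_{\mathcal N_\eta}\E\err(\widetilde\Pi)\ \ge\ \frac14\Big(\frac{\eta\alpha^3R}{4}\Big)^{\kappa},\qquad \kappa=\frac{2(1+\eta)}{(1-\overline p)^2}. \]
\end{theorem}

Thus Algorithm \ref{a:main} is locally consistent wherever any procedure is.

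\begin{corollary}\label{c:universal}
Consider a sequence of DC-SBMs with \eqref{eq:size} and $\limsup\overline p<1$, and fix $0<\eta\le\alpha$. Suppose that some estimator has $\sup_{\mathcal N_\eta}\E\err\to0$. Then $R\to0$, and Algorithm \ref{a:main} has $\sup_{\mathcal N_{\eta/3}}\E\err\to0$.
\end{corollary}

The next statement covers every model in \cite[Theorem 3.1]{GLM}.

\begin{corollary}\label{c:fixed}
Let $\theta_u=D_u/(n\overline D)^{1/2}$, and let $B$ be fixed, with no two proportional rows. Assume \eqref{eq:size}, and that each community carries a share of $\sum_uD_u$ that is bounded away from zero. Then $R\to0$ if and only if $|\{u:D_u\le M\}|=o(n)$ for every fixed $M$.
\end{corollary}

\begin{remark}
A run of $\Split$ makes fewer than $n$ splits and calls the routine \eqref{eq:search} $O(n^2)$ times. Algorithm \ref{a:main} uses $O(n^2)$ runs. Counting operations on real numbers, its running time is thus bounded by a polynomial in $n$ that does not depend on $K$, $\alpha$ or any other parameter. The routine solves semidefinite programs, so the method is not a spectral one. The constants are very large, and we make no claim about practical performance.
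\end{remark}

\section{Discussion}\label{s:disc}

\subsection{Spectral methods}
Spectral clustering for the DC-SBM has been analysed with the adjacency matrix \cite{LR,Jin}, with regularized Laplacians \cite{QR}, and with the matrix $(A_{uv}/\hd_u\hd_v)$ \cite{CL,GLM}. Regularization restores concentration at degrees below $\log n$ \cite{LLV}, and the number of communities can be estimated under strong degree heterogeneity \cite{JKLW}.

Two results allow particularly general parameters. Ke and Wang \cite{KW} obtain rates for mixed memberships that are optimal, up to logarithms, for very general weight distributions. They take $K$ as input, and need a non-singular $B$, comparable total weights $\Theta_k$, and an average degree much larger than $\log n$. Liu, Wang and Wang \cite{LWW} prove exact recovery with heterogeneous weights and a non-singular $B$ that varies with $n$. They take $K$ as input, and need the non-zero eigenvalues of $P$ to be at least of order $(\max_ud_u\log n)^{1/2}$ in absolute value. Theorem \ref{t:main} needs none of these conditions. It does not cover the mixed memberships of \cite{KW} or the small communities of \cite{LWW}.

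\subsection{Likelihood methods and error rates}
The closest earlier result is that of Gao, Ma, Zhang and Zhou \cite{GMZZ}, who find the minimax error of assortative DC-SBMs. Suppose that $B$ equals $p$ on the diagonal and $q$ elsewhere, and that $\Theta_k=n/K$ for all $k$. Then \eqref{eq:R} becomes
\[ I_u=\theta_u\,\frac nK\,(\sqrt p-\sqrt q)^2, \]
and $R^{1+o(1)}$ is their minimax rate for communities of equal size. So the exponent in Theorem \ref{t:main} cannot be improved in general. Their polynomial-time guarantees take $K$ as input, require $1<p/q=O(1)$, and restrict the largest weight. We obtain the same bound without these restrictions.

Arts \cite{Arts} proves weak and strong consistency of the maximum profile likelihood estimator in a Poisson DC-SBM. There $B$ is a multiple of a fixed positive matrix of full rank, the totals $\Theta_k$ are comparable, $K$ is known, and the estimator is a maximum over all balanced labellings. Chernoff-type error exponents for a wider model are studied in \cite{DLGT}. For the SBM without weights, Abbe and Sandon \cite{AS} reach the exact recovery threshold without knowing the parameters, when $B$ is a multiple of a fixed matrix. Zhou \cite{Zhou} reaches the oracle error up to a constant factor when $B$ is well conditioned and has comparable entries. Within their own settings such results can give finer error bounds than ours. What is new here is that consistency is settled for all weights and all $B$ at once, by one efficient algorithm.

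\subsection{Three examples}
Let $\omega\to\infty$ arbitrarily slowly. In each example $\min_uI_u$ is of order $\omega$, so Theorem \ref{t:main} applies.

\emph{Spread degrees.} In the setting of Corollary \ref{c:fixed}, let $D_u=\omega$ on half of each community and $D_u=\sqrt n$ on the other half. Assumptions (iii) and (iv) both fail.

\emph{Unequal total weights.} Take two communities of equal size and $B=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Let $\theta_u=1/2$ on half of $C_1$, and $\theta_u=\sqrt{\omega/n}$ on all other vertices. Both $\Theta_2/\Theta_1$ and $h_{12}^2$ are of order $\sqrt{\omega/n}$, so (ii) fails. A light vertex has of order $\sqrt{\omega n}$ edges. Only those ending in $C_2$, of order $\omega$ in number, reveal its label.

\emph{Two scales in $B$.} Take four communities of equal size, $\theta_u=1$, $s=\omega/n$ and
\[ B=\begin{pmatrix}1/2&1/2&2s&s\\1/2&1/2&s&2s\\2s&s&1/2&1/2\\s&2s&1/2&1/2\end{pmatrix}. \]
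Then $I_u=(\sqrt2-1)^2\omega/4$. The eigenvalues of $P$ that distinguish $C_1$ from $C_2$ are $\pm\omega/4$, whereas $\|A-P\|$ is of order $\sqrt n$. All expected degrees are equal, so normalizing by them does not change this ratio. The order of $I_u$ is unchanged if the weights are arbitrary numbers in $[1/2,1]$.

\subsection{Interpretation of the condition}
Given its degree, a vertex of $C_i$ chooses its neighbours roughly as independent samples from $\mu_i$. Testing $\mu_i$ against $\mu_j$ takes of order $h_{ij}^{-2}$ samples, and $I_u\to\infty$ says that $u$ has many more. We have $h_{ij}=0$ exactly when rows $i$ and $j$ of $B$ are proportional, which is the case excluded in \cite{GLM}.

If the weights are known to be tied to the labels, as in the ordinary SBM, the degree of a vertex carries further information. Theorem \ref{t:lower} treats the weights as unknown and says nothing about such submodels.

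\subsection{Origin of the techniques}
Recursive cutting with a global count of the damage is analysed in \cite{KVV}, and renormalizing each part before cutting it appears in \cite{BV}. Splitting a sample along a direction of excessive spread is the filtering idea of robust statistics; see \cite{DKS}. Jain and Orlitsky \cite{JO} combine filtering with the algorithm of Alon and Naor \cite{AN} to learn a discrete distribution from corrupted batches, in total variation. Grothendieck's inequality was applied to sparse block models in \cite{GV}. We follow \cite{GMZZ} in normalizing rows by their sums and in classifying $u$ from a clustering of $G-u$. Tests that tolerate errors in Hellinger distance go back to Le Cam and Birg\'e \cite{LeCam,Birge}, and the lower bound uses Assouad's method \cite{Tsy}.

What we add is the penalized criterion \eqref{eq:witness}, which certifies closeness in Hellinger distance at any scale, its analysis under arbitrary degrees, and the rule for choosing $\eps$.

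\section{Outline of proof of main theorem}\label{s:outline}
All runs of $\Split$ on a graph are controlled by one event. Lemmas \ref{l:conc}--\ref{l:cells} hold for every DC-SBM and every $n$, and do not use \eqref{eq:size}.

\begin{lemma}\label{l:conc}
With probability at least $1-3e^{-n}$, the following event $\mathcal E$ holds. First,
\begin{equation}\label{eq:deg}
\sum_u\Big(\sqrt{\hd_u}-\sqrt{d_u}\Big)^2\le11n.
\end{equation}
Second, for all labels $i$, all $m\in\{1,\dots,n\}$, all $\tau\in(0,1]$ and all $f\in[-1,1]^V$,
\begin{equation}\label{eq:conc}
\frac1n\sum_{u\in C_i:\ \hd_u\ge m}|x_u(f)-\mu_i(f)|\le\tau\mu_i(f^2)+\frac{530}{\tau m}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:search}
A function $f_U$ satisfying \eqref{eq:search} can be computed in deterministic polynomial time, with $\rho$ the constant of Lemma \ref{l:AN}.
\end{lemma}

Next, $\Split$ seldom separates members of the same community. This holds however weak the signal is.

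\begin{lemma}\label{l:fs}
On $\mathcal E$, the output $\Pi$ of $\Split(\eps)$ satisfies $\E[\fs(\Pi)\mid G]\le6\eps$.
\end{lemma}

When the signal is strong enough, every large final cell is nearly pure, and its core estimates a profile.

\begin{lemma}\label{l:cells}
Suppose that $K\le1/(4\eps)$, that $M\ge\eps^{-16}$, and that at most $\eps^2n/2$ vertices have $I_u\le M$. On $\mathcal E$, every possible output $\Pi$ of $\Split(\eps)$ has $\fj(\Pi)\le\eps$. Moreover, for each cell $S$ of $\Pi$ with $|S|>\eps n$, with core $U$, there is a label $i$ such that
\[ |S\setminus C_i|\le2\eps^2n,\qquad m_Uh_i^2\ge M/2,\qquad h^2(\mu_i,\nu_U)\le\eps^{-15}/m_U. \]
\end{lemma}

These two lemmas justify the choice of $\widehat\eps$.

\begin{lemma}\label{l:first}
Under the assumptions of Theorem \ref{t:main}, with probability tending to one, $\widehat K=K$ and the sets of Step 2 can be numbered so that $\max_k|\widehat C_k\triangle C_k|=o(n)$.
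\end{lemma}

The last lemma concerns the test in Step 3.

\begin{lemma}\label{l:test}
Let $\mu,\nu,\nu'$ be probability vectors and let $\gamma\in(0,1]$. Put $r=h(\mu,\nu)$ and $\widehat h=h(\nu,\nu')$. If $X_v$ are independent Bernoulli variables with means $d\mu(v)$, then
\[ \P\Big(\sum_vX_v\psi_{\nu,\nu',\gamma}(v)\le0\Big)\le\exp\Big(-d\Big[\frac{1-\gamma}{1+\gamma}\,\frac{\widehat h^2}2-2r\widehat h-\frac{r^2}\gamma\Big]\Big). \]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Throughout, $n$ is large, and all $o(1)$ terms are deterministic and uniform in $u$. Put $M=\frac14\log(1/R)$, which tends to infinity. At most $nRe^{2M}=n\sqrt R$ vertices have $I_w\le2M$.

\emph{Deleting a vertex.} The graph $G-u$ is a DC-SBM on $n-1$ vertices, whose quantities we mark with a prime. The profile $\mu_i'$ is $\mu_i$ conditioned on $V\setminus\{u\}$, and $d'_w=d_w(1-\mu_{\sigma_w}(u))$. By \eqref{eq:size}, each $C_i$ contains a vertex $w$ with $I_w>2M$. Hence
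\[ \mu_i(u)=\frac{p_{wu}}{d_w}\le\frac{h_i^2}{4M},\qquad h^2(\mu_i,\mu'_i)=2-2\sqrt{1-\mu_i(u)}\le\frac{h_i^2}{2M}. \]
Since $h_i,h_j\le h_{ij}$, the triangle inequality gives $h'_{ij}=(1+o(1))h_{ij}$. Also $1-\mu_i(u)=1-o(1)$. Thus $I'_w\ge I_w/2$ for all $w\ne u$, and at most $n\sqrt R$ vertices have $I'_w\le M$.

\emph{A good event.} Let $\alpha_n=\min_k|C_k|/n$. Let $\mathcal G_0$ be the event that $\widehat K=K$ and, after renumbering, $|\widehat C_k\triangle C_k|\le\alpha_nn/10$ for all $k$. By Lemma \ref{l:first}, $\P(\mathcal G_0)\to1$. On $\mathcal G_0$ we have $\widehat\alpha/\alpha_n\in[0.9,1.1]$. So $\eps_0$ belongs to a deterministic set $\mathcal D$ of at most two numbers, which lie between $\eps_*\alpha^2/3$ and $\min\{\eps_*,\alpha_n^2/800\}$.

We may suppose that the runs of Step 3(a) are made in advance for every $u$ and every $\eps\in\mathcal D$, with independent random numbers. Let $\mathcal G_{u,\eps}$ be the event that $\mathcal E$ holds for $G-u$ and that at least one of the corresponding $n$ runs has $\fs\le12\eps$. This event and these runs are independent of the edges at $u$. By Lemmas \ref{l:conc} and \ref{l:fs} and Markov's inequality, the event fails with probability at most $3e^{-(n-1)}+2^{-n}$. Hence the intersection $\mathcal G$ of $\mathcal G_0$ with all the $\mathcal G_{u,\eps}$ has probability tending to one.

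On $\mathcal G_{u,\eps}$, Lemma \ref{l:cells} applies to $G-u$, so every run has $\fj\le\eps$. By \eqref{eq:sep}, the retained run has $\fs-\fj\le12\eps$, and therefore $\fs+\fj\le14\eps$. Lemma \ref{l:match}, with $\alpha_n/2$ in place of $\alpha$, gives cells $S_1,\dots,S_K$ of that run with
\[ |S_k\triangle(C_k\setminus\{u\})|\le\alpha_nn/20. \]
These cells do not depend on the edges at $u$. Let $m_k$ and $\nu_k$ be computed from the core of $S_k$. The label that Lemma \ref{l:cells} attaches to $S_k$ must be $k$, so
\begin{equation}\label{eq:cores}
m_k(h'_k)^2\ge M/2,\qquad h^2(\mu'_k,\nu_k)\le\eps^{-15}/m_k.
\end{equation}
On $\mathcal G\cap\{\eps_0=\eps\}$, the cell $S_k$ contains more than half of $\widehat C_k$. It is therefore the cell chosen in Step 3(b).

\emph{The test.} Let $i=\sigma_u$ and $j\ne i$. Fix $\eps\in\mathcal D$, and define $L_{ij}$ from the cells $S_i,S_j$ above. Condition on $G-u$ and on its runs, assuming only that $\mathcal G_{u,\eps}$ holds. The variables $A_{uv}$ remain independent, with means $d_u(1-\mu_i(u))\mu'_i(v)$.

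Put $\widehat h=h(\nu_i,\nu_j)$, $\lambda=\min(m_i,m_j)\widehat h^2$ and $r=h(\mu'_i,\nu_i)$. Since $\eps$ is bounded below, \eqref{eq:cores} gives $h(\mu'_k,\nu_k)=o(h'_k)$. Hence $\widehat h=(1+o(1))h_{ij}$ and $\lambda\ge(1-o(1))M/2$. Further, $\gamma_{ij}=(1+\lambda)^{-1/2}=o(1)$ and $r^2\le\eps^{-15}\widehat h^2/\lambda$. Consequently
\[ 2r\widehat h+r^2/\gamma_{ij}=O(\lambda^{-1/2})\,\widehat h^2=o(\widehat h^2). \]
By Lemma \ref{l:test}, the conditional probability of $L_{ij}\le0$ is at most $e^{-(1-\xi_n)I_u}$, for a deterministic sequence $\xi_n\downarrow0$. Summing over $j$ and over $\eps\in\mathcal D$, we get
\[ \P(\mathcal G,\ \widehat\sigma_u\ne\sigma_u)\le2Ke^{-(1-\xi_n)I_u}. \]

\emph{Conclusion.} By Jensen's inequality, $\E[\err(\widehat\Pi)\mathbf 1_{\mathcal G}]\le2KR^{1-\xi_n}$. Put $\xi'_n=\xi_n+(\log(1/R))^{-1/2}$. Markov's inequality gives
\[ \P\big(\err(\widehat\Pi)>R^{1-\xi'_n}\big)\le\P(\mathcal G^c)+2Ke^{-\sqrt{\log(1/R)}}\to0. \]
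If $R\le n^{-1-c}$, then $R^{1-\xi'_n}<1/n$ for large $n$, so the error is zero.
\end{proof}

\section{Algebraic and probabilistic preliminaries}\label{s:prelim}
The first lemma is the deterministic approximation algorithm of Alon and Naor \cite{AN} for Grothendieck's inequality. Any value of the constant will do.

\begin{lemma}[\cite{AN}]\label{l:AN}
There are an absolute constant $\rho\in(0,1]$ and a deterministic polynomial-time algorithm which, given a real matrix $Q$, returns signs $s_u,t_v\in\{-1,1\}$ such that
\[ \sum_{u,v}Q_{uv}s_ut_v\ge\rho\sum_{u,v}Q_{uv}\langle a_u,c_v\rangle \]
for all vectors $a_u,c_v$ of Euclidean norm at most one.
\end{lemma}

\begin{lemma}[Bernstein's inequality; see \cite{BLM}]\label{l:bern}
Let $Z$ be a sum of independent centred variables, each at most $b$ in absolute value, with $\operatorname{Var}Z\le v$. Then $\P(Z>\sqrt{2vt}+2bt/3)\le e^{-t}$ for all $t>0$.
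\end{lemma}

\begin{lemma}\label{l:net}
The unit ball $\mathcal B$ of a norm on $\mathbb R^n$ has a subset $\mathcal B_0$ of at most $5^n$ points such that $\max_{\mathcal B}N\le2\max_{\mathcal B_0}N$ for every seminorm $N$.
\end{lemma}
\begin{proof}
Take a maximal subset of $\mathcal B$ whose points are at distance more than $1/2$ from each other. The balls of radius $1/4$ around them are disjoint and lie in $\frac54\mathcal B$, so there are at most $5^n$ of them. By maximality $\mathcal B\subset\mathcal B_0+\frac12\mathcal B$. Hence $\max_{\mathcal B}N\le\max_{\mathcal B_0}N+\frac12\max_{\mathcal B}N$.
\end{proof}

\begin{lemma}\label{l:sqrt}
Let $X$ be a sum of independent Bernoulli variables with $\E X=\lambda$, and let $W=(\sqrt X-\sqrt\lambda)^2$. Then $\E e^{W/2}\le3$.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. Chernoff's bound says that $\P(X\ge x)$ for $x\ge\lambda$, and $\P(X\le x)$ for $0\le x\le\lambda$, are at most $\exp(-[x\log(x/\lambda)-x+\lambda])$. From $\log y\le y-1$ with $y=\sqrt{\lambda/x}$, the bracket is at least $(\sqrt x-\sqrt\lambda)^2$. So $\P(W\ge s)\le2e^{-s}$, and $\E e^{W/2}\le1+\int_0^\infty e^{-s/2}\,ds=3$.
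\end{proof}

\begin{lemma}\label{l:match}
Assume \eqref{eq:size}. If $\fs(\Pi)+\fj(\Pi)\le w<\alpha^2$, then $\Pi$ has distinct cells $S_1,\dots,S_K$ with $|S_k\triangle C_k|\le wn/\alpha$.
\end{lemma}
\begin{proof}
Let $S(u)$ be the cell of $u$. Then $\sum_u|S(u)\triangle C_{\sigma_u}|\le wn^2$. So some $u\in C_k$ has $|S(u)\triangle C_k|\le wn/\alpha$, and we take $S_k=S(u)$. If $S_k=S_l$ with $k\ne l$, then $2\alpha n\le|C_k\triangle C_l|\le2wn/\alpha$, a contradiction.
\end{proof}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma \ref{l:conc}]
Put $X_u^-=\sum_{v<u}A_{uv}$, $X_u^+=\sum_{v>u}A_{uv}$ and $W_u^\pm=\big(\sqrt{X_u^\pm}-\sqrt{\E X_u^\pm}\big)^2$. We have $\hd_u=X^-_u+X^+_u$ and $d_u=\E X_u^-+\E X_u^++p_{uu}$. The triangle inequality in $\mathbb R^3$ gives
\[ \Big(\sqrt{\hd_u}-\sqrt{d_u}\Big)^2\le W_u^-+W_u^++1. \]
The variables $W_u^+$ are independent. By Lemma \ref{l:sqrt}, $\P(\sum_uW_u^+>5n)\le3^ne^{-5n/2}\le e^{-n}$. The same holds for the $W_u^-$. So \eqref{eq:deg} fails with probability at most $2e^{-n}$.

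Now fix $i$ and $m,k\in\{1,\dots,n\}$. Put $w_u=\max(d_u,m)$ and
\[ N(f)=\sum_{u\in C_i}\frac{|((A-P)f)_u|}{w_u},\qquad \mathcal B=\{f\in[-1,1]^V:\mu_i(f^2)\le k/n\}. \]
Then $N$ is a seminorm and $\mathcal B$ is the unit ball of a norm. Take $\mathcal B_0$ from Lemma \ref{l:net}. Fix $f\in\mathcal B_0$ and a vector $a$ with $a_u=\pm1/w_u$ on $C_i$ and $a_u=0$ elsewhere. Then
\[ a^T(A-P)f=\sum_{u<v}(A_{uv}-p_{uv})\big(a_uf(v)+a_vf(u)\big)-\sum_up_{uu}a_uf(u). \]
The last sum is at most $n/m$ in absolute value. The first sum has independent centred terms bounded by $2/m$, and its variance is at most
\[ 2\sum_{u,v}p_{uv}a_u^2f(v)^2=2\sum_{u\in C_i}\frac{d_u}{w_u^2}\,\mu_i(f^2)\le\frac{2k}m. \]
Apply Lemma \ref{l:bern} with $t=9n/2$. There are at most $n^310^n\le e^{7n/2}$ choices of $(i,m,k,f,a)$. So, with probability at least $1-e^{-n}$, we have $N(f)\le\sqrt{18kn/m}+7n/m$ for all $i,m,k$ and all $f\in\mathcal B_0$. Twice this bound then holds on $\mathcal B$.

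Given $f\in[-1,1]^V$, choose $k=\max(1,\lceil n\mu_i(f^2)\rceil)\le n\mu_i(f^2)+1$. Using $\sqrt{n/m}\le n/m$, we obtain
\begin{equation}\label{eq:N}
N(f)\le9n\sqrt{\mu_i(f^2)/m}+23n/m.
\end{equation}

It remains to deduce \eqref{eq:conc} from \eqref{eq:deg} and \eqref{eq:N}. Let $g=(f-\mu_i(f))/2$. Then $g\in[-1,1]^V$, $\mu_i(g^2)\le\mu_i(f^2)/4$, and $(Pg)_u=d_u\mu_i(g)=0$ for $u\in C_i$. If $u\in C_i$ and $\hd_u\ge\max(m,d_u/4)$, then
\[ |x_u(f)-\mu_i(f)|=\frac{2|((A-P)g)_u|}{\hd_u}\le\frac{8|((A-P)g)_u|}{w_u}. \]
A vertex with $m\le\hd_u<d_u/4$ contributes at least $m$ to the sum in \eqref{eq:deg}. So there are at most $11n/m$ such vertices, and each has $|x_u(f)-\mu_i(f)|\le2$. The left side of \eqref{eq:conc} is therefore at most
\[ \frac{8N(g)}n+\frac{22}m\le36\sqrt{\frac{\mu_i(f^2)}m}+\frac{206}m\le\tau\mu_i(f^2)+\frac{324}{\tau m}+\frac{206}m. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:search}]
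Let $Q_{uv}=(x_u(v)-\nu_U(v))/n$ for $u\in U$ and $v\in V$, so that $\Lambda_U(f)=\sum_u|(Qf)_u|$. Consider the problem of maximizing
\[ \rho\sum_{u,v}Q_{uv}\langle a_u,c_v\rangle-\eps^4\sum_v\nu_U(v)\|c_v\|^2 \]
over vectors of norm at most one. The objective is linear in their Gram matrix, so this is a semidefinite program. A feasible point within $1/n$ of the optimum can be found in polynomial time. The one-dimensional choice $c_v=g(v)$, $a_u=\operatorname{sign}(Qg)_u$ shows that the value of this point is at least the right side of \eqref{eq:search}.

Apply Lemma \ref{l:AN} to the matrix $(Q_{uv}\|c_v\|)$, and put $f_U(v)=t_v\|c_v\|$. Comparing with the vectors $a_u$ and $c_v/\|c_v\|$ (zero if $c_v=0$), we get
\[ \Lambda_U(f_U)\ge\sum_{u,v}Q_{uv}\|c_v\|s_ut_v\ge\rho\sum_{u,v}Q_{uv}\langle a_u,c_v\rangle. \]
Since $f_U(v)^2=\|c_v\|^2$, the inequality \eqref{eq:search} follows.
\end{proof}

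In the next two proofs we write $U_i=U\cap C_i$, and call a label $i$ \emph{heavy in $U$} if $|U_i|>\eps^3n$. Every vertex of $U_i$ has degree at least $m_U$. So \eqref{eq:conc} with $m=m_U$ bounds sums over $U_i$.

\begin{proof}[Proof of Lemma \ref{l:fs}]
Fix a graph in $\mathcal E$. Consider one split, conditionally on the earlier ones. Then $S$, $U$, $f=f_U$, $\nu=\nu_U$ and $m=m_U$ are fixed, and only the threshold is random.

Let $i$ be heavy in $U$. Apply \eqref{eq:conc} to $f^2$ with $\tau=\eps^3/2$. Since $f^4\le f^2$ and $\frac1n\sum_{u\in U_i}x_u(f^2)\le\nu(f^2)$, we get
\[ \eps^3\mu_i(f^2)\le\nu(f^2)+\frac{\eps^3}2\mu_i(f^2)+\frac{1060}{\eps^3m},\qquad\text{so}\qquad \mu_i(f^2)\le\frac{2\nu(f^2)}{\eps^3}+\frac{2120}{\eps^6m}. \]
Next apply \eqref{eq:conc} to $f$ with $\tau=\eps^8/4$. Using $\eps\le2^{-10}$ and then \eqref{eq:witness}, we find
\begin{equation}\label{eq:spread}
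\begin{aligned}
\frac1n\sum_{u\in U_i}|y_u-\mu_i(f)|&\le\frac{\eps^5}2\nu(f^2)+\frac{530\eps^2+2120\eps^{-8}}m\\
&\le\frac\eps2\Big(\eps^4\nu(f^2)+\frac{\eps^{-11}}m\Big)\le\frac\eps2\Lambda_U(f).
\end{aligned}
\end{equation}

Let $\ell=\max_Uy_u-\min_Uy_u$, which is positive by \eqref{eq:witness}. Let $y^*$ be a median of the $y_u$. The side of the threshold that does not contain $y^*$ has at most $|U|/2$ points. Integrating its size over the threshold gives
\begin{equation}\label{eq:T}
\E|T|=\frac1\ell\sum_{u\in U}|y_u-y^*|\ge\frac{n\Lambda_U(f)}{2\ell}.
\end{equation}
The inequality holds because the total absolute deviation from the mean is at most twice that from any other point.

The split separates $|T|(|S|-|T|)\ge|S||T|/2$ unordered pairs. Those with both ends in one community are of three kinds.
\begin{itemize}
\item One end lies in $S\setminus U$. There are at most $\eps^2n|T|\le\eps|S||T|$ such pairs.
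\item Both ends lie in some $U_i$ with $i$ not heavy. There are at most $\eps^3n|T|\le\eps|S||T|$ such pairs.
\item Both ends lie in some $U_i$ with $i$ heavy. A pair $\{u,u'\}$ is separated with probability $|y_u-y_{u'}|/\ell$. By \eqref{eq:spread} and \eqref{eq:T}, the expected number of such pairs is at most
\[ \sum_{i\text{ heavy}}\frac{|U_i|}\ell\sum_{u\in U_i}|y_u-\mu_i(f)|\le\frac{\eps|S|\,n\Lambda_U(f)}{2\ell}\le\eps|S|\,\E|T|. \]
\end{itemize}
So at each split, the expected increase of $\fs$ is at most $6\eps$ times the expected increase of $\sep$. Summing over the at most $n-1$ splits gives $\E[\fs(\Pi)\mid G]\le6\eps\,\E[\sep(\Pi)\mid G]\le6\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cells}]
Let $S$ be a final cell with $|S|>\eps n$. It has no witness. We first show that if $q\le\eps^2n$, the set $U=S^q$ has no isolated vertex, and $i$ is heavy in $U$, then
\begin{equation}\label{eq:close}
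h^2(\mu_i,\nu_U)\le\eps^{-15}/m_U.
\end{equation}
Write $\nu=\nu_U$ and $m=m_U$. With the convention $0/0=0$, put
\[ g=\frac{\mu_i-\nu}{\mu_i+\nu}\in[-1,1]^V,\qquad \Delta=\sum_v\frac{(\mu_i(v)-\nu(v))^2}{\mu_i(v)+\nu(v)}\ge h^2(\mu_i,\nu). \]
Then $\mu_i(g)-\nu(g)=\Delta=\mu_i(g^2)+\nu(g^2)$. By \eqref{eq:conc} with $\tau=\eps^3/2$,
\[ \Lambda_U(g)\ge\frac{|U_i|}n\Delta-\frac1n\sum_{u\in U_i}|x_u(g)-\mu_i(g)|\ge\frac{\eps^3}2\Delta-\frac{1060}{\eps^3m}. \]
Since $q$ is not a witness, \eqref{eq:search} gives $\rho\Lambda_U(g)\le\eps^4\Delta+(\eps^{-11}+1)/m$. As $10\eps\le\rho\le1$, the two bounds yield
\[ 4\eps^4\Delta\le\frac{\eps^{-11}+1+1060\eps^{-3}}m\le\frac{2\eps^{-11}}m. \]
This proves \eqref{eq:close}.

We now choose a suitable $q$. Discard from consideration three kinds of vertices $w\in S$.
\begin{itemize}
\item Those with $I_w\le M$. There are at most $\eps^2n/2$ of them.
\item Those with $I_w>M$ and $\hd_w<d_w/4$. Since $d_w\ge I_w$, each contributes at least $M/4$ to \eqref{eq:deg}. There are at most $44n/M\le\eps^2n/4$ of them.
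\item For each $k$, the last $\lfloor\eps^3n\rfloor$ vertices of $S\cap C_k$ in the ordering of $S$, or all of them if there are fewer. In total there are at most $K\eps^3n\le\eps^2n/4$ of them.
\end{itemize}
At most $\eps^2n$ vertices are discarded. So some remaining vertex $w$ has position $q+1$ with $q\le\eps^2n$. Let $i=\sigma_w$. Then $i$ is heavy in $S^q$, and
\[ m_{S^q}\,h_i^2=\hd_w\,h_i^2\ge I_w/2>M/2. \]
If another label $j$ were heavy in $S^q$, then \eqref{eq:close} and the triangle inequality would give $m_{S^q}h_{ij}^2\le4\eps^{-15}<M/2$. This is impossible because $h_{ij}\ge h_i$. Hence $|S\setminus C_i|\le q+K\eps^3n\le2\eps^2n$.

The core $U$ of $S$ is contained in $S^q$, so $m_Uh_i^2\ge M/2$. Moreover $|U_i|\ge(\eps-3\eps^2)n>\eps^3n$, so \eqref{eq:close} applies to the core.

Finally, such a cell contains at most $4\eps^2n|S|\le\eps n|S|$ falsely joined ordered pairs. A cell with $|S|\le\eps n$ contains at most $\eps n|S|$ ordered pairs in all. Summing over the cells gives $\fj(\Pi)\le\eps$.
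\end{proof}

\begin{proof}[Proof of Lemma \ref{l:first}]
Fix a graph in $\mathcal E$. Let $s(\eps)$, $F(\eps)$ and $J(\eps)$ be the expectations of $\sep$, $\fs$ and $\fj$ for a run of $\Split(\eps)$ on it. Then $s=s^*+F-J$ by \eqref{eq:sep}, and $F(\eps)\le6\eps$ by Lemma \ref{l:fs}. By Chebyshev's inequality, with probability $1-O(n^{-1/2}\log n)$ we have $|\overline s(\eps)-s(\eps)|\le n^{-1/4}$ for every $\eps$ in Step 1. Condition on an outcome of Step 1 with this property.

Fix $\eps=\eps_*2^{-j}\le\alpha/4$, independent of $n$. For large $n$, Lemma \ref{l:cells} applies with $M=\eps^{-16}$, because $R\to0$. So $J(\eps)\le\eps$. By the definition of $\widehat\eps$,
\[ \begin{aligned}
F(\widehat\eps)+J(\widehat\eps)+\widehat\eps&=s^*-s(\widehat\eps)+2F(\widehat\eps)+\widehat\eps\\
&\le s^*-\big(s(\widehat\eps)-13\widehat\eps\,\big)\\
&\le s^*-\big(s(\eps)-13\eps\big)+2n^{-1/4}\ \le\ 14\eps+2n^{-1/4}.
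\end{aligned} \]
Since $\eps$ can be arbitrarily small, the left side is bounded by a deterministic sequence tending to zero.

The run in Step 2 uses fresh random numbers. By Markov's inequality and Lemma \ref{l:match}, with probability tending to one it has cells $S_1,\dots,S_K$ with $|S_k\triangle C_k|=o(n)$. These cells are larger than $\widehat\eps^{\,1/2}n$, because $\widehat\eps\to0$.

Suppose that a further cell is larger than $\widehat\eps^{\,1/2}n$. Each of its vertices $u$ is separated from the at least $\alpha n/2$ vertices of $S_{\sigma_u}\cap C_{\sigma_u}$. So $\fs\ge\alpha\widehat\eps^{\,1/2}/2$. By Lemma \ref{l:fs} and Markov's inequality, this has probability at most $12\widehat\eps^{\,1/2}/\alpha$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:test}]
Write $\psi=\psi_{\nu,\nu',\gamma}$, $y=\sqrt\nu$ and $z=\sqrt{\nu'}$. Put
\[ \phi=1-e^{-\psi}=(1-\gamma)\frac{y-z}{y+\gamma z}, \]
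with $\phi=0$ where $y=z=0$. By Markov's inequality, the probability in question is at most
\[ \E e^{-\sum_vX_v\psi(v)}=\prod_v\big(1-d\mu(v)\phi(v)\big)\le e^{-d\mu(\phi)}. \]
The ratio $y/(y+\gamma z)$ is at least $1/(1+\gamma)$ where $y\ge z$, and at most $1/(1+\gamma)$ where $y\le z$. Hence
\[ \nu(\phi)\ge\frac{1-\gamma}{1+\gamma}\sum_vy(v)\big(y(v)-z(v)\big)=\frac{1-\gamma}{1+\gamma}\,\frac{\widehat h^2}2. \]
Further, $y|\phi|\le|y-z|$ and $|\phi|\le1/\gamma$. Since $\mu-\nu=2y(\sqrt\mu-y)+(\sqrt\mu-y)^2$, the Cauchy--Schwarz inequality gives $|\mu(\phi)-\nu(\phi)|\le2r\widehat h+r^2/\gamma$.
\end{proof}

\subsection{Necessity of the condition}

\begin{proof}[Proof of Theorem \ref{t:lower}]
\emph{A family of models.} There are at most $1/(2\alpha^2)$ pairs of labels. So for some $i\ne j$, the numbers $z_u=\exp(-d_uh_{ij}^2/2)$ satisfy $\frac1n\sum_{u\in C_i\cup C_j}z_u\ge2\alpha^2R$. Let $W$ consist of the $\lfloor\eta\alpha n/2\rfloor\ge\eta\alpha n/4$ vertices of $C_i\cup C_j$ with the smallest $d_u$. They carry at least a fraction $\eta\alpha/4$ of this sum. After exchanging $i$ and $j$ if necessary, the set $U=W\cap C_i$ satisfies
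\begin{equation}\label{eq:U}
\frac1n\sum_{u\in U}z_u\ge\frac{\eta\alpha^3R}4.
\end{equation}
For $Y\subset U$, define a model by giving each $u\in Y$ the label $j$ and the weight $d_u/b_j$. Here $d_u$ and $b_j$ always refer to the original model.

Each of $C_i\setminus W$ and $C_j\setminus W$ has at least $\alpha n/2$ vertices. For $u\in U$, the old weight $d_u/b_i$ is at most every weight in $C_i\setminus W$, and the new weight $d_u/b_j$ is at most every weight in $C_j\setminus W$. So $\overline p$ does not increase. The two weights are also at most $2\Theta_i/(\alpha n)$ and $2\Theta_j/(\alpha n)$, respectively. Thus each $\Theta_k$ changes by a factor in $[1-\eta,1+\eta]$, and then so does each $b_k$ and each $d_v$. All these models therefore belong to $\mathcal N_\eta$.

\emph{Reduction to tests.} Let $\widetilde Y$ be the set of $u\in U$ whose cell in $\widetilde\Pi$ contains at most half of the original $C_i$. We claim that, in model $Y$,
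\[ |\widetilde Y\triangle Y|\le n\err(\widetilde\Pi). \]
This is clear if $n\err(\widetilde\Pi)\ge|U|$. Otherwise, the cell $S_i$ in an optimal matching misses fewer than $2|U|\le\alpha n/2$ vertices of $C_i$. So $\widetilde Y=U\setminus S_i$, and every vertex of $\widetilde Y\triangle Y$ is misclassified.

\emph{One test.} Consider two sets $Y$ that differ only at $u$. The two laws of $G$ differ only in the probabilities of the edges $\{u,v\}$, which we call $p_v$ and $p'_v$. The vertices other than $u$ with label $k$ have total weight at most $(1+\eta)\Theta_k$. So \eqref{eq:hij} gives
\[ \sum_{v\ne u}\big(\sqrt{p_v}-\sqrt{p'_v}\big)^2\le(1+\eta)\,d_uh_{ij}^2. \]
For $p,p'\le\overline p$, the affinity $\beta=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$ of two Bernoulli laws satisfies $\beta\ge1-\overline p$ and
\[ 2(1-\beta)=\big(\sqrt p-\sqrt{p'}\big)^2\bigg(1+\frac{(\sqrt p+\sqrt{p'})^2}{(\sqrt{1-p}+\sqrt{1-p'})^2}\bigg)\le\frac{(\sqrt p-\sqrt{p'})^2}{1-\overline p}. \]
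Hence $-\log\beta\le(1-\beta)/\beta\le(\sqrt p-\sqrt{p'})^2/(2(1-\overline p)^2)$. Affinities multiply over independent edges, so the two laws of $G$ have affinity at least $z_u^{\kappa/2}$. By Le Cam's inequality \cite[Chapter 2]{Tsy}, the average of the two error probabilities of any test is at least a quarter of the squared affinity.

Now draw $Y$ uniformly among the subsets of $U$. Conditioning on $Y\setminus\{u\}$ gives $\P(u\in\widetilde Y\triangle Y)\ge z_u^\kappa/4$. By Jensen's inequality,
\[ \sup_{\mathcal N_\eta}\E\err(\widetilde\Pi)\ge\frac1{4n}\sum_{u\in U}z_u^\kappa\ge\frac14\Big(\frac1n\sum_{u\in U}z_u\Big)^\kappa. \]
The theorem follows from \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:universal}]
For each $n$, choose any model in $\mathcal N_{\eta/3}$, possibly the original one. Its communities have at least $2\alpha n/3$ vertices, and its own $\eta/3$-neighbourhood is contained in $\mathcal N_\eta$. Theorem \ref{t:lower} shows that $R\to0$ along the chosen sequence. By Theorem \ref{t:main}, $\E\err(\widehat\Pi)\to0$ along it. As the sequence was arbitrary, the convergence is uniform.
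\end{proof}

\subsection{A fixed connectivity matrix}

\begin{proof}[Proof of Corollary \ref{c:fixed}]
The vector of shares $s_k=\Theta_k/\sum_l\Theta_l$ stays in a compact subset of the open simplex. We have $d_u=D_u\sum_kB_{\sigma_uk}s_k$. By \eqref{eq:hij}, $h_{ij}$ is a continuous function of the shares. It never vanishes on the open simplex, since rows $i$ and $j$ of $B$ are not proportional. So $I_u/D_u$ lies between two positive constants, and the claim follows.
\end{proof}

\section{Future research}\label{s:future}

\subsection{The exact exponent}
For small $\overline p$ and $\eta$, the exponents in Theorems \ref{t:main} and \ref{t:lower} differ by a factor close to two. The upper bound is sharp for the symmetric models of \cite{GMZZ}. For asymmetric models one expects a Chernoff divergence in place of $h_{ij}^2/2$, as in \cite{AS,DLGT}. We have not determined the sharp exponent for arbitrary $B$.

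\subsection{Many or small communities}
Lemma \ref{l:fs} holds for any $K$, but Lemma \ref{l:cells} asks that $I_u$ exceed a high power of $K$. The correct dependence on $K$ and $\alpha$ for efficient algorithms in this generality is open.

\subsection{A spectral version}
The semidefinite program serves only to find a bounded function that satisfies \eqref{eq:witness}. It would be useful to know whether a leading singular vector of the rows $x_u-\nu_U$, with columns scaled by a regularized $\nu_U^{-1/2}$, can take its place.

\end{document}
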